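\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ca}{C_{\alpha}}
\newcommand{\Sl}{S_{\lambda}}

\begin{document}

\begin{frontmatter}
\title{Efficient recovery from ReLU layers and saturated measurements squares the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ReLU layer or a clipped frame with upper frame bound $1$ and condition number $\chi$ determines its input up to $2\chi$ times the measurement noise. We ask whether this accuracy can be reached in polynomial time, as it can for linear measurements. We show that, unless $\mathrm{NP}=\mathrm{RP}$, the best worst-case noise amplification of an efficient decoder is of order $\chi^2$. The frame algorithm attains this order. If factoring has no polynomial-size circuits, the lower bound also holds for a fixed sequence of operators and for decoders that are tailored to them, including neural networks of any depth.
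\end{abstract}
\end{frontmatter}

\section{Introduction}
A lower Lipschitz bound for a measurement device says that noisy data still determine the signal accurately. To benefit from such a bound, one also needs a procedure that finds the signal to that accuracy. For linear measurements the canonical dual frame does this, and it is easy to compute. We study whether the same is true when the frame coefficients pass through an activation function.

Let $(\phi_i)_{i=1}^m$ be a frame for $\RR^n$ with optimal upper frame bound $B$. We consider two kinds of non-linear measurement operators $\Phi:X\to\RR^m$.\\

\noindent\textbf{A. ReLU layers}. Here $X=\RR^n$, a bias $\alpha\in\RR^m$ is given, and
\[
\Ca(x)=\big(\relu(\langle x,\phi_i\rangle-\alpha_i)\big)_{i=1}^m,\qquad \relu(t)=\max(0,t).
\]
The index $i$ is \emph{active} at $x$ if $\langle x,\phi_i\rangle\geq\alpha_i$.\\

\noindent\textbf{B. $\lambda$-Saturation}. Here $X$ is the closed unit ball, $\lambda>0$, and
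\[
\Sl(x)=\big(\sigma_\lambda(\langle x,\phi_i\rangle)\big)_{i=1}^m,\qquad \sigma_\lambda(t)=\operatorname{sign}(t)\min(|t|,\lambda).
\]
The index $i$ is \emph{active} at $x$ if $|\langle x,\phi_i\rangle|\leq\lambda$.\\

Let $\kappa_L$ be the optimal lower Lipschitz bound of $\Phi$. We call $\sqrt B/\kappa_L$ the \emph{condition number} of $\Phi$. Let $A$ be the smallest lower frame bound among the active collections at points of $X$. Freeman and Haider \cite{FH} proved that $\kappa_L\leq\sqrt A$, and that $\kappa_L\geq\frac12\sqrt A$ for ReLU layers. Thus a ReLU layer is about as stable as the worst of its linear pieces, each of which can be inverted with a dual frame. Noise, however, hides which piece one should invert.

A \emph{decoder} receives $\Phi$, a vector $z$ and a noise level $\varepsilon>0$, all given by rational numbers, and returns a vector $\hat x$. We say that it has \emph{loss} $K$ if
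\begin{equation}\label{eq:loss}
\|\hat x-x\|\leq K\,\frac{\varepsilon}{\kappa_L}\qquad\text{whenever }x\in X\text{ and }\|\Phi(x)-z\|\leq\varepsilon .
\end{equation}
A randomized decoder has to satisfy this with probability at least $2/3$. Returning any point that is consistent with the data gives loss $2$. Our main result determines the loss that is caused by asking for efficiency.

\begin{tcolorbox}[title={\textbf{Theorem 1 (Optimal loss of efficient decoders).}}]
\itshape
There are absolute constants $c_0,\chi_0>0$ with the following property. Fix $\chi\geq\chi_0$, and let $\mathcal F$ be either the class of ReLU layers or the class of saturated measurement operators with condition number at most $\chi$.
\begin{enumerate}[(i)]
\item There is a polynomial-time decoder with loss $2\chi$ on $\mathcal F$.
\item If a randomized polynomial-time decoder has loss $c_0\chi$ on $\mathcal F$, then $\mathrm{NP}=\mathrm{RP}$.
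\item If $\mathrm{UP}\not\subseteq\mathrm{P/poly}$, then $\mathcal F$ contains a sequence $(\Phi_N)$, computable in time polynomial in $N$, that cannot be decoded with loss $c_0\chi$ by Boolean circuits of size polynomial in $N$ and the bit length of $(z,\varepsilon)$.
\end{enumerate}
\end{tcolorbox}

Here $\mathrm{UP}$ consists of the languages that have a polynomial-time verifier with at most one witness per input. The hypothesis in (iii) holds, for example, if factoring has no polynomial-size circuits. Part (iii) covers the situation where the device is fixed and unlimited time may be spent on designing its decoder. For ReLU layers, Theorem 1 says that the data determine $x$ up to an error of order $\varepsilon/\sqrt A$, while efficient decoders can only guarantee the order $\varepsilon\sqrt B/A$.

Part (i) is a standard argument. The iteration behind it is known as the GLM-tron in learning theory \cite{AHW,KKKS}, and versions of the frame algorithm for saturation and ReLU layers appear in \cite{AFGJR,HEB}. Our contribution is the matching lower bound in (ii) and (iii).

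Without noise, one layer can be inverted by linear programming, whereas two layers are NP-hard to invert \cite{LJDD}. Deciding whether a layer is injective is coNP-complete \cite{FGS}. The closest earlier result is due to Goel, Klivans, Manurangsi and Reichman \cite{GKMR}, who showed that the least squares residual $\min_x\|\Ca(x)-z\|^2$ is NP-hard to approximate within an almost polynomial factor; see also \cite{KH}. These results place no bound on the condition number, so they leave open whether an input that is stably determined can be found. Our operators are bi-Lipschitz on their whole domain with a condition number independent of the dimension, and the dependence on that number is sharp up to a constant factor.

In Section \ref{sec:2} we recall the lower Lipschitz bounds and prove (i). In Section \ref{sec:3} we construct the hard ReLU layers and then transfer the construction to saturation.

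\section{Efficient recovery from non-linear measurements}\label{sec:2}
\subsection{Frames and lower Lipschitz bounds}
We write $\Theta x=(\langle x,\phi_i\rangle)_{i=1}^m$ for the analysis operator and $I(x)$ for the set of active indices at $x$. Then $A$ is the largest number such that
\[
A\|u\|^2\leq\sum_{i\in I(x)}|\langle u,\phi_i\rangle|^2\qquad\text{for all }x\in X,\ u\in\RR^n .
\]

\begin{theorem}[Freeman and Haider \cite{FH}]\label{thm:FH}
If $\Phi$ is a one-to-one ReLU layer or saturated measurement operator, then $\kappa_L\leq\sqrt A$. Every ReLU layer satisfies $\|\Ca(x)-\Ca(y)\|\geq\frac12\sqrt A\,\|x-y\|$ for all $x,y\in\RR^n$.
\end{theorem}

\subsection{The frame algorithm with noise}
Put $\bar B=\sum_i\|\phi_i\|^2$, so that $B\leq\bar B\leq nB$, and let $\Pi$ be the nearest point map onto $X$. Start with $y_0=0$, and let $y_{k+1}\in X$ be obtained by rounding
\[
\Pi\big(y_k+\bar B^{-1}\Theta^*(z-\Phi(y_k))\big)
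\]
to a rational point with an error of at most $\varepsilon/(2\sqrt{n\bar B})$.

\begin{proposition}\label{prop:alg}
If $A>0$, $x\in X$ and $\|\Phi(x)-z\|\leq\varepsilon$, then
\[
\|y_k-x\|\leq(1-A/\bar B)^k\|x\|+\tfrac32\,\varepsilon\sqrt B/A .
\]
\end{proposition}

\begin{proof}
For $y\in X$, integration along the segment from $x$ to $y$ gives
\[
\Theta^*(\Phi(y)-\Phi(x))=M(y-x),\qquad M=\int_0^1\sum_{i\in I(x+t(y-x))}\phi_i\phi_i^*\,dt .
\]
The matrix $M$ is symmetric with spectrum in $[A,B]$. The map $\Pi$ is non-expansive and fixes $x$, and the rounding error is at most $\varepsilon\sqrt B/(2\bar B)$. Hence $\|y_{k+1}-x\|\leq(1-A/\bar B)\|y_k-x\|+\frac32\varepsilon\sqrt B/\bar B$, and we sum the geometric series.
\end{proof}

If the condition number is at most $\chi$, then Theorem \ref{thm:FH} gives $A/\bar B\geq1/(n\chi^2)$ and $\sqrt B/A\leq\chi/\kappa_L$. Moreover, $\kappa_L\|x\|\leq\|z-\Phi(0)\|+\varepsilon$. After $\lceil n\chi^2\log(2+2\|z-\Phi(0)\|/\varepsilon)\rceil$ steps the loss is therefore at most $\frac12+\frac32\chi\leq2\chi$. The rounding keeps all bit lengths polynomial, so Theorem 1(i) follows.

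\section{Optimal lower bounds for efficient decoders}\label{sec:3}
Throughout, $q=2^D\geq2$ is a fixed integer, which will be of order $\chi^2$, and $[q]=\{1,\dots,q\}$. The letters $c,C$ denote positive constants that do not depend on $q$ and may change from line to line. The polynomials that bound running times may depend on $q$. Expectations over finite sets are uniform.

We will store a bit that is hard to compute in one coordinate of the input. Two groups of neurons are attached to this coordinate, one for each value of the bit. At every input, one of the groups gives a lower frame bound of order $1/q$ for this coordinate. Yet both outputs at the intended input can be predicted up to a squared error of order $1/q^2$ without knowing the bit. The groups use auxiliary variables, which must be stably determined as well. Measuring them directly would make the output too unpredictable, so we split them into bits and repeat the construction $D$ times.

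Pairing two instances that are not both satisfiable goes back to Even, Selman and Yacobi \cite{ESY}. Section \ref{sec:subspace} follows the idea, used in \cite{GRSW,BRS}, of encoding a constraint system in a subspace, and it rounds by conditioning on a partial assignment, as in \cite{BaRS}. The neurons (M2) below, which charge a small fixed price for a large coordinate, are adapted from \cite{GKMR}.

\subsection{Test systems}
We use probabilistically checkable proofs of proximity, also called assignment testers, in the following standard form.

\begin{theorem}[\cite{BGHSV,DR,Dinur}]\label{thm:pcp}
For every $\delta>0$ there are $\eta_\delta>0$ and a polynomial-time algorithm that turns a Boolean circuit into a 3-CNF formula, whose variables include the inputs of the circuit, such that the following hold.
\begin{enumerate}[(i)]
\item Every accepted input extends to a satisfying assignment, which can be computed in polynomial time from the circuit and the input.
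\item If an assignment violates less than a fraction $\eta_\delta$ of the clauses, then its input part is within relative Hamming distance $\delta$ of an accepted input.
\end{enumerate}
\end{theorem}

A Boolean circuit $V(\xi,w)$ is \emph{unambiguous} if for every string $\xi$ there is at most one string $w$ with $V(\xi,w)=1$. Fix a polynomial-time code $\xi\mapsto\Enc(\xi)\in\{0,1\}^L$ whose relative distance is at least an absolute constant $\delta_0>0$ \cite{Justesen}. By padding, we assume that $L$ is at least the total length of $(\xi,w)$.

A \emph{test system} is a list $\TT$ of tests on a set of Boolean variables that includes $p_1,\dots,p_L$. A test $\tau$ reads three variables, not necessarily distinct, so an assignment $p$ gives a pattern $p|_\tau\in\Sigma=\{0,1\}^3$. There are two kinds of tests, and the second depends on a string $\omega\in\{0,1\}^L$.
\begin{itemize}
\item A \emph{clause test} rejects one fixed pattern.
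\item The \emph{$i$-th input test} reads $(p_i,p_i,p_i)$ and rejects the patterns whose first entry differs from $\omega_i$.
\end{itemize}
Put $\eta=\min\{\eta_{\delta_0/8}/2,\ \delta_0/8\}$. We call $\TT$ \emph{$\omega$-unsatisfiable} if every assignment is rejected by at least a fraction $\eta$ of the tests.

\begin{lemma}\label{lem:tests}
From an unambiguous circuit $V(\xi,w)$ and a circuit $f(\xi,w)\in\{0,1\}$, one can compute in polynomial time test systems $\TT^0,\TT^1$ and circuits for assignments $p^0(\xi,w),p^1(\xi,w)$ such that the following hold.
\begin{enumerate}[(i)]
\item If $V(\xi,w)=1$ and $f(\xi,w)=\beta$, then $p^\beta(\xi,w)$ passes all tests of $\TT^\beta$ for $\omega=\Enc(\xi)$.
\item For every $\omega\in\{0,1\}^L$, at least one of $\TT^0,\TT^1$ is $\omega$-unsatisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:pcp} with $\delta=\delta_0/8$ to the circuit that accepts $(p_1,\dots,p_L,\xi,w)$ when $(p_i)_{i=1}^L=\Enc(\xi)$, $V(\xi,w)=1$ and $f(\xi,w)=\beta$. Let $\TT^\beta$ consist of the resulting clauses and the $L$ input tests, each kind repeated evenly so that it makes up half of the list. This gives (i).

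Suppose that an assignment is rejected by less than a fraction $\eta$ of $\TT^\beta$. Then $(p_i)_{i=1}^L$ differs from $\omega$ in fewer than $\delta_0L/4$ places. As the circuit has at most $2L$ inputs, it also differs in at most $\delta_0L/4$ places from some $\Enc(\xi^\beta)$, where $V(\xi^\beta,w^\beta)=1$ and $f(\xi^\beta,w^\beta)=\beta$. If this happened for both $\beta$, we would get $\xi^0=\xi^1$ and then $w^0=w^1$, which is impossible.
\end{proof}

\subsection{A subspace that encodes a test system}\label{sec:subspace}
For $u\in\RR^q$ put $b(u)=\sum_ku(k)$ and
\[
\psi(u)=\min\Big\{\frac{|b(u)|}{2\sqrt q},\ \min_{|S|\leq q/64}\Big(\sum_{k\notin S}u(k)^2\Big)^{1/2}\Big\}.
\]
The function $\psi$ is $1$-Lipschitz and satisfies $\psi(tu)=|t|\psi(u)$. For a real function $\mu$ on a finite set $\Omega$ and a map $g:\Omega\to[q]$, define $g_*\mu\in\RR^q$ by $g_*\mu(k)=\sum_{g(a)=k}\mu(a)$. Averaging over all maps $g$ gives
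\begin{equation}\label{eq:hash}
\EE_g\|g_*\mu\|^2=\big(1-\tfrac1q\big)\|\mu\|^2+\tfrac1q\Big(\sum_a\mu(a)\Big)^2\geq\tfrac12\|\mu\|^2 .
\end{equation}
Call $a\in\Omega$ \emph{heavy} if $|\mu(a)|\geq1/q$, and \emph{visible} if $|\mu(a)|\geq1/(30q)$.

\begin{lemma}\label{lem:hash}
There is an integer $N_q$, depending only on $q$, with the following property. Suppose that $\sum_a\mu(a)=1$, and call $\mu$ \emph{concentrated} if $\sum_{a\text{ heavy}}|\mu(a)|\geq\frac12$ and at most $N_q$ points are visible. If $\mu$ is not concentrated, then $\EE_g\psi(g_*\mu)^2\geq1/(1024q)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:small}
\PP_g\big(|g_*\mu(1)|\geq\tfrac1{4q}\big)\geq\tfrac1{32}.
\end{equation}
Suppose that $\sum_{a\text{ heavy}}|\mu(a)|<\frac12$. Then fewer than $q/2$ points are heavy, so with probability at least $\frac12$ none of them is mapped to $1$. The contribution $Y$ of the other points to $g_*\mu(1)$ is independent of this event. It has mean $y\geq1/(2q)$ and some variance $v$, and its independent centered summands are bounded by $1/q\leq2y$. Thus $|\EE(Y-y)^3|\leq2yv$ and $\EE(Y-y)^4\leq3v^2+4y^2v$, so that
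\[
\EE Y^4\leq y^4+18y^2v+3v^2\leq9(\EE Y^2)^2 .
\]
The Paley--Zygmund inequality gives $\PP(Y^2\geq\frac14\EE Y^2)\geq\frac1{16}$, and \eqref{eq:small} follows.

Suppose instead that more than $N_q$ points are visible. Write $\mathcal Q(Y)$ for the largest probability that $Y$ lies in a closed interval of length $1/(60q)$. The Kolmogorov--Rogozin inequality \cite{Rogozin} states that $\mathcal Q(\sum_aY_a)\leq C(\sum_a(1-\mathcal Q(Y_a)))^{-1/2}$ for independent $Y_a$. For visible $a$, the variable $Y_a=\mu(a)\mathbf 1_{g(a)=1}$ has $\mathcal Q(Y_a)\leq1-1/q$. Hence $\PP(|g_*\mu(1)|<1/(4q))\leq30C\sqrt{q/N_q}$, which gives \eqref{eq:small} when $N_q$ is large.

Finally, let $Z$ count the indices $k$ with $|g_*\mu(k)|\geq1/(4q)$. Both terms in the definition of $\psi$ are large enough to give $\psi(g_*\mu)^2\geq(Z-q/64)/(16q^2)$, and $\EE Z\geq q/32$ by \eqref{eq:small}.
\end{proof}

Put $\gamma=\eta/20000$ and $r=\lceil N_q^2/\gamma\rceil$, and let $\TT$ be a test system. For $T=(\tau_1,\dots,\tau_r)\in\TT^r$, write $p|_T=(p|_{\tau_1},\dots,p|_{\tau_r})\in\Sigma^r$. A signed measure $\mu$ on the set of all assignments has marginals $\mu_T(a)=\mu(\{p:p|_T=a\})$. We set
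\[
R_\omega(T)=\sum_{a\in\Sigma^r:\ \tau_r\text{ rejects }a_r}\mu_T(a)^2 .
\]

\begin{lemma}\label{lem:sound}
If $\TT$ is $\omega$-unsatisfiable and $\mu$ has total mass $b$, then
\[
\EE_{T,g}\,\psi(g_*\mu_T)^2+\EE_TR_\omega(T)\geq\gamma b^2/q .
\]
\end{lemma}

\begin{proof}
By homogeneity we may take $b=1$. Assume that the inequality fails. By Lemma \ref{lem:hash}, the probability that $\mu_T$ is not concentrated is at most $1024\gamma$.

Call $T$ \emph{good} if $\mu_T$ is concentrated and no two of its visible points differ only in position $r$. When $\mu_T$ is concentrated, there are at most $N_q^2$ positions $i$ such that two visible points differ only in position $i$. Permuting the entries of $T$ permutes these positions and preserves concentration. Hence $T$ fails to be good with probability at most $1024\gamma+N_q^2/r\leq1025\gamma$. We may therefore fix $T'\in\TT^{r-1}$ with
\begin{equation}\label{eq:fix}
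\PP_\tau\big((T',\tau)\text{ is not good}\big)+q\,\EE_\tau R_\omega(T',\tau)\leq1026\gamma .
\end{equation}
Let $U=\{a'\in\Sigma^{r-1}:|\mu_{T'}(a')|\geq1/(2q)\}$. For every $\tau$, the number $\mu_{T'}(a')$ is the sum of the masses $\mu_{(T',\tau)}(a',e)$ of the eight extensions of $a'$. If $(T',\tau)$ is good, then at most one of them is visible. In that case
\begin{equation}\label{eq:seven}
\text{the seven smallest extensions have total absolute mass less than }\tfrac1{4q}.
\end{equation}

Take one good $T=(T',\tau)$. By \eqref{eq:seven}, a heavy point $(a',e)$ of $\mu_T$ satisfies $|\mu_{T'}(a')|\geq\frac34|\mu_T(a',e)|$, so $a'\in U$. Distinct heavy points have distinct $a'$. Since $\mu_T$ is concentrated,
\begin{equation}\label{eq:mass}
\sum_{a'\in U}\mu_{T'}(a')^2\geq\frac9{16}\cdot\frac1q\cdot\frac12\geq\frac1{4q}.
\end{equation}

For $a'\in U$, define an assignment $p^{a'}$ by giving a variable $v$ the value $1$ exactly when
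\[
\mu(\{p:p|_{T'}=a',\ p_v=1\})\big/\mu_{T'}(a')>\tfrac12 .
\]
Let $(T',\tau)$ be good, and let $(a',e)$ be the extension of largest absolute mass. If $\tau$ reads $v$ in position $k$, then $\mu(\{p:p|_{T'}=a',\ p_v\neq e_k\})$ is a sum of masses of other extensions. By \eqref{eq:seven}, it is smaller than $\frac12|\mu_{T'}(a')|$ in absolute value. It follows that $p^{a'}|_\tau=e$. Also by \eqref{eq:seven}, $|\mu_{(T',\tau)}(a',e)|\geq\frac12|\mu_{T'}(a')|$.

For each $a'\in U$, at least a fraction $\eta-1026\gamma$ of the tests $\tau$ reject $p^{a'}$ and make $(T',\tau)$ good. For these tests, $a'$ contributes at least $\frac14\mu_{T'}(a')^2$ to $R_\omega(T',\tau)$. With \eqref{eq:mass} we obtain
\[
q\,\EE_\tau R_\omega(T',\tau)\geq(\eta-1026\gamma)/16>1026\gamma ,
\]
which contradicts \eqref{eq:fix}.
\end{proof}

Let $J$ be the set of all pairs $j=(T,g)$ with $T\in\TT^r$ and $g:\Sigma^r\to[q]$. It has polynomial size, as $q$ and $r$ are fixed. We give $H=(\RR^q)^J$ the Euclidean norm
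\[
\|h\|_*^2=\EE_j\big(\|h_j\|^2+b(h_j)^2\big).
\]
For an assignment $p$, let $\mathbf e(p)\in H$ be the vector whose block $(T,g)$ is the standard basis vector with index $g(p|_T)$. Let $W$ be the span of all $\mathbf e(p)$, and let $P$ be the orthogonal projection onto $W$.

Each coordinate of $\mathbf e(p)$ is a multilinear polynomial in at most $3r$ of the variables of $p$. The monomials are linearly independent functions of $p$, so $W$ is spanned by the coefficient vectors of the polynomially many monomials that occur. Thus $P$ is rational and computable in polynomial time.

For $h\in H$ we can write $Ph=\sum_p\mu(p)\mathbf e(p)$ with a signed measure $\mu$, and then $(Ph)_{(T,g)}=g_*\mu_T$. By \eqref{eq:hash}, the marginals are determined by $Ph$. We may therefore regard each $\mu_T(a)$ as a linear form in $h$, computable in polynomial time, and
\begin{equation}\label{eq:marg}
\EE_T\|\mu_T\|^2\leq2\|Ph\|_*^2\leq2\|h\|_*^2 .
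\end{equation}

\subsection{The neurons attached to a test system}
A \emph{weighted layer} is a finite list of affine functions $F_i$, called neurons, with weights $\nu_i>0$. Its output $(\relu(F_i(x)))_i$ is measured in the norm $(\sum_i\nu_iz_i^2)^{1/2}$. If $F_i^0$ is the linear part of $F_i$, then the analogues of $B$ and $A$ are governed by
\[
Q(u)=\sum_i\nu_iF_i^0(u)^2\qquad\text{and}\qquad Q_x(u)=\sum_{i:\,F_i(x)\geq0}\nu_iF_i^0(u)^2 .
\]
To \emph{measure} an affine function $F$ means to include both $F$ and $-F$. One of the two is active at every point.

We now define a weighted layer, the \emph{module} of $\TT$, in the variables $(\ell,h,s)\in\RR\times H\times\RR^L$. The variable $s$ selects the string $\omega(s)$, where $\omega(s)_i=1$ exactly when $s_i\geq0$. Put $\|s\|_*^2=8^r\|s\|^2$. For $T\in\TT^r$ and $a\in\Sigma^r$, define an affine function $s_{T,a}$ as follows.
\begin{itemize}
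\item If $\tau_r$ is a clause test, it is the constant $1$ if $a_r$ is rejected, and $-1$ otherwise.
\item If $\tau_r$ is the $i$-th input test, it is $s_i$ if the first entry of $a_r$ is $0$, and $-s_i$ otherwise.
\end{itemize}
Then $s_{T,a}\geq0$ whenever $\tau_r$ rejects $a_r$ for $\omega(s)$. If $s\in\{\pm1\}^L$ and $a_r$ is not rejected, then $s_{T,a}=-1$.

With $\theta=192/q$, the module contains the following for all $j\in J$, $k\in[q]$, $T\in\TT^r$ and $a\in\Sigma^r$.
\begin{enumerate}[(M1)]
\item Measurements of $(h-Ph)_j(k)$, $b((h-Ph)_j)$ and $b(h_j)-\ell$ with weight $1/|J|$, and of each $s_i$ with weight $8^r$.
\item The neuron $\theta-h_j(k)$ with weight $1/|J|$.
\item The neurons $-b(h_j)$ and $b(h_j)-1$ with weight $1/|J|$, and for each $t\in\{1,\frac12,\frac14,\dots,\frac1q\}$ the neuron $-h_j(k)-t\,b(h_j)$ with weight $1/(qt|J|)$.
\item The two neurons $s_{T,a}\pm\mu_T(a)$ with weight $|\TT|^{-r}$.
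\end{enumerate}
The neurons (M3) take over at points where too many of the neurons (M2) are inactive. They are what makes the lower bound below valid on the whole space.

\begin{proposition}\label{prop:module}
Let $x=(\ell,h,s)$ be any point and $u=(\dot\ell,\dot h,\dot s)$ any direction.
\begin{enumerate}[(i)]
\item We have $Q(u)\leq C(\dot\ell^2+\|\dot h\|_*^2+\|\dot s\|_*^2)$.
\item If $\TT$ is $\omega(s)$-unsatisfiable, then $Q_x(u)\geq c\,(\dot\ell^2/q+\|\dot s\|_*^2)$.
\item If $s\in\{\pm1\}^L$ and $p$ passes all tests for $\omega(s)$, then the outputs at $(1,\mathbf e(p),s)$ and at $(0,0,s)$ have distance at most $\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\dot s_{T,a}$ be the linear part of $s_{T,a}$ evaluated at $\dot s$. Since $|\Sigma^r|=8^r$,
\begin{equation}\label{eq:switch}
\EE_T\sum_a\dot s_{T,a}^2\leq\|\dot s\|_*^2 .
\end{equation}

(i) For (M4), use \eqref{eq:marg} and \eqref{eq:switch}. For the last family in (M3), note that $\sum_t1/(qt)\leq2$ and $\sum_tt\leq2$. Hence, for $v\in\RR^q$,
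\[
\sum_{k,t}\frac{(v(k)+t\,b(v))^2}{qt}\leq4\|v\|^2+4b(v)^2 .
\]
The remaining neurons are bounded directly from the definition of $\|\cdot\|_*$.

(ii) Fix $j$ and put $v=\dot h_j$. We claim that the active neurons in (M2) and (M3) with index $j$ contribute at least $\psi(v)^2/|J|$ to $Q_x(u)$. We omit the factor $1/|J|$. If $b(h_j)\notin(0,1)$, then one of the first two neurons in (M3) contributes $b(v)^2$. If at most $q/64$ coordinates of $h_j$ exceed $\theta$, then (M2) gives the claim.

In the remaining case, the positive coordinates of $h_j$ sum to more than $3$, while $b(h_j)<1$. The coordinates in $(-1/q,0)$ have total absolute value at most $1$. So the set $E=\{k:h_j(k)\leq-1/q\}$ satisfies $\sum_{k\in E}|h_j(k)|\geq1$. For $k\in E$, let $t_k$ be the largest value of $t$ in (M3) with $t\leq|h_j(k)|$. Then $t_k\geq\frac12\min\{1,|h_j(k)|\}$, and so $\sum_{k\in E}t_k\geq\frac12$. The neurons $\theta-h_j(k)$ and $-h_j(k)-t_kb(h_j)$ are both active. As $qt_k\geq1$, they contribute
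\[
v(k)^2+\frac{(v(k)+t_kb(v))^2}{qt_k}\geq\frac{t_k\,b(v)^2}{2q}.
\]
The sum over $k\in E$ is at least $b(v)^2/(4q)\geq\psi(v)^2$, which proves the claim.

Put $\Delta=Q_x(u)^{1/2}$. Let $\mu$ be a signed measure that represents $P\dot h$, and let $b$ be its total mass. From (M1) we get
\[
\|\dot h-P\dot h\|_*\leq\Delta,\qquad\|\dot s\|_*\leq\Delta,\qquad|b-\dot\ell|\leq2\Delta .
\]
Since $\psi$ is $1$-Lipschitz, the claim gives $(\EE_{T,g}\psi(g_*\mu_T)^2)^{1/2}\leq2\Delta$. Whenever $\tau_r$ rejects $a_r$, one of the two neurons in (M4) is active. With \eqref{eq:switch}, this gives $(\EE_TR_{\omega(s)}(T))^{1/2}\leq2\Delta$. Lemma \ref{lem:sound} now yields $\gamma b^2/q\leq8\Delta^2$. Therefore $|\dot\ell|\leq(2+\sqrt{8q/\gamma})\Delta$, and $\gamma$ is an absolute constant.

(iii) The outputs of (M1) agree at the two points, and those of (M3) vanish at both. At $\mathbf e(p)$ we have $\mu_T(a)=0$ unless $a=p|_T$. In that case $\mu_T(a)=1$ and $s_{T,a}=-1$, so the outputs are zero at both points. Thus the outputs of (M4) agree. In (M2), one output per block changes, by at most $\theta$.
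\end{proof}

\subsection{Hardness for ReLU layers}
We can now place any unambiguous search problem inside a well-conditioned layer. The layer depends only on the circuits, and the instance $\xi$ enters only through the data.

\begin{theorem}\label{thm:relu}
From an unambiguous circuit $V(\xi,w)$ and a circuit $f(\xi,w)\in\{0,1\}$, one can compute in polynomial time a rational ReLU layer $\Ca$, rational numbers $R\geq1$ and $0<\varepsilon\leq C/\sqrt q$, and, given also $\xi$, a rational vector $z(\xi)$, such that the following hold.
\begin{enumerate}[(i)]
\item $A\geq4$ and $B\leq Cq$. In particular, $\kappa_L\geq1$.
\item If $V(\xi,w)=1$, then there is $x$ with $\|x\|\leq R$, $x_1=f(\xi,w)$ and $\|\Ca(x)-z(\xi)\|\leq\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} We begin with variables $x_1\in\RR$ and $s\in\RR^L$. For $d=0,\dots,D$ we build a list $\LL_d$ of linear forms with probability weights $\pi(\ell)$. Alongside, we define an \emph{intended point} $x(\xi,w)$ and circuits $f_\ell$ such that
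\[
\ell(x(\xi,w))=f_\ell(\xi,w)\in\{0,1\}.
\]
The list $\LL_0$ consists of the form $x_1$ with the circuit $f$. The intended value of $s$ is $s(\xi)=(2\Enc(\xi)_i-1)_{i=1}^L$.

Let $d<D$ and $\ell\in\LL_d$. Apply Lemma \ref{lem:tests} to $V$ and $f_\ell$. With new variables $h^{\ell,0}$ and $h^{\ell,1}$, add the module of $\TT^1$ evaluated at $(\ell,h^{\ell,1},s)$ and the module of $\TT^0$ evaluated at $(1-\ell,h^{\ell,0},s)$. Multiply all their weights by $2^{-d}\pi(\ell)$. The intended value of $h^{\ell,\beta}$ is $\mathbf e(p^\beta(\xi,w))$ if $\beta=f_\ell(\xi,w)$, and $0$ otherwise. Writing $J^\beta$ for the index set of $h^{\ell,\beta}$, we put into $\LL_{d+1}$ the forms
\[
\sum_{k\in E}h^{\ell,\beta}_j(k),\qquad\beta\in\{0,1\},\ j\in J^\beta,\ E\subseteq[q],
\]
with weights $\pi(\ell)/(2^{q+1}|J^\beta|)$. Their intended values lie in $\{0,1\}$, and circuits for them are obtained from those for $f_\ell$ and $p^\beta$.

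Finally, we measure each $\ell\in\LL_D$ with weight $2^{-D}\pi(\ell)/q$. Each level increases the size of the construction polynomially. Since $D$ is fixed, the total time is polynomial.

\emph{Frame bounds.} Put $N_d(u)=\sum_{\ell\in\LL_d}\pi(\ell)\ell(u)^2$. For $v\in\RR^q$ we have $\EE_E(\sum_{k\in E}v(k))^2=\frac14(\|v\|^2+b(v)^2)$. Marking the components of $u$ with dots, we get
\begin{equation}\label{eq:levels}
N_{d+1}(u)=\frac18\sum_{\ell\in\LL_d}\pi(\ell)\big(\|\dot h^{\ell,0}\|_*^2+\|\dot h^{\ell,1}\|_*^2\big).
\end{equation}
Hence the rational quadratic form
\[
\mathcal N(u)=\sum_{d=0}^D2^{-d}N_d(u)+\|\dot s\|_*^2
\]
is positive definite. Proposition \ref{prop:module}(i) and \eqref{eq:levels} give
\[
Q(u)\leq C\sum_{d<D}2^{-d}\big(N_d(u)+N_{d+1}(u)+\|\dot s\|_*^2\big)+\frac{2^{1-D}}qN_D(u)\leq C\,\mathcal N(u).
\]
Now let $x$ be an arbitrary point. By Lemma \ref{lem:tests}(ii), one of the two test systems attached to each form is $\omega(s)$-unsatisfiable. Proposition \ref{prop:module}(ii) then gives
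\[
Q_x(u)\geq c\sum_{d<D}2^{-d}\Big(\frac{N_d(u)}q+\|\dot s\|_*^2\Big)+\frac{2^{-D}}qN_D(u)\geq\frac cq\,\mathcal N(u).
\]
Neither constant depends on the number of levels.

\emph{The data.} On each module, let $z(\xi)$ be the output of that module at $(0,0,s(\xi))$. On the final measurements, let it be $0$. Suppose that $V(\xi,w)=1$. At the intended point, one module of each pair is evaluated at $(0,0,s(\xi))$. The other is evaluated at $(1,\mathbf e(p),s(\xi))$, where $p$ passes all of its tests. By Proposition \ref{prop:module}(iii) and $2^D=q$, the squared distance between the output and $z(\xi)$ is at most
\[
\sum_{d<D}2^{-d}\theta^2+\frac{2^{-D}}q\leq\frac C{q^2}.
\]
We also have $\mathcal N(x(\xi,w))\leq2+8^rL=:R$.

\emph{Removing the weights.} The form $\mathcal N$ is $x_1^2$ plus a form in the other variables. Diagonalize the latter over $\mathbb Q$ and rescale by powers of $2$. This gives coordinates, with $x_1$ unchanged, in which $\|u\|^2\leq\mathcal N(u)\leq4\|u\|^2$. Multiply each neuron, and its entry of $z(\xi)$, by the power of $2$ in $[\sqrt{\nu_i},2\sqrt{\nu_i})$. The result is an ordinary ReLU layer with $A\geq c/q$, $B\leq C$, and noise at most $C/q$. Multiplying all neurons and $z(\xi)$ by a suitable integer of order $\sqrt q$ gives (i) and (ii). The bound $\kappa_L\geq1$ comes from Theorem \ref{thm:FH}.
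\end{proof}

\begin{proof}[Proof of Theorem 1(ii) and (iii) for ReLU layers]
The layers of Theorem \ref{thm:relu} have condition number at most $C_1\sqrt q$, where $C_1$ is absolute. For $\chi\geq\chi_0=2C_1$, choose $q=2^D\geq2$ with $C_1\sqrt q\leq\chi\leq2C_1\sqrt q$. Suppose that $V(\xi,w)=1$. On the data $(z(\xi),\varepsilon)$, a decoder with loss $c_0\chi$ has error at most
\[
c_0\chi\varepsilon/\kappa_L\leq2c_0C_1C<\tfrac12 ,
\]
provided that $c_0$ is a small absolute constant. Rounding $\hat x_1$ then gives $f(\xi,w)$.

For (ii), take a Boolean formula in the variables $w$ with exactly one satisfying assignment. Let $\xi$ encode an index $i$, let $V$ evaluate the formula, and let $f(\xi,w)=w_i$. Running the decoder for every $i$, with majority votes, finds the assignment in randomized polynomial time. On other formulas we stop the computation at the same time bound, and we always check the candidate. The theorem of Valiant and Vazirani \cite{VV} says that such an algorithm implies $\mathrm{NP}=\mathrm{RP}$.

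For (iii), take a language in $\mathrm{UP}\setminus\mathrm{P/poly}$. Let $\xi$ consist of an input of length $N$ and an index $i$, let $V$ be the verifier, and let $f(\xi,w)=w_i$. Let $\Phi_N$ be the resulting layer. Polynomial-size decoders for $(\Phi_N)$ would give polynomial-size circuits that compute the witness whenever it exists. Checking the candidate would decide the language, a contradiction.
\end{proof}

By Kirszbraun's theorem, every bi-Lipschitz $\Phi$ has a left inverse on all of $\RR^m$ with Lipschitz constant $1/\kappa_L$. Small networks cannot come close to this in general.

\begin{corollary}\label{cor:net}
For the layers $(\Phi_N)$ in Theorem 1(iii), there is no sequence of left inverses with Lipschitz constants at most $c_0\chi/\kappa_L$ that are computed by ReLU networks, of any depth, with rational parameters and description length polynomial in $N$.
\end{corollary}

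\begin{proof}
Such a left inverse satisfies \eqref{eq:loss} with $K=c_0\chi$. The network can be evaluated exactly on rational inputs by a circuit of polynomial size.
\end{proof}

\subsection{Hardness for saturated measurements}
Near the upper saturation level, $\sigma_\lambda$ is a reflected ReLU, and one extra coordinate can supply the bias. We use this to place a small copy of a ReLU layer near a pole of the unit ball. Further frame vectors provide stability on the rest of the ball. They are all saturated at the intended point, so their outputs are known. Our $\lambda$ is small, so the bound $\kappa_L\geq\min\{\frac12\sqrt A,\lambda\}$ of \cite{FH} does not suffice, and we estimate $\kappa_L$ directly.

\begin{theorem}\label{thm:sat}
In the setting of Theorem \ref{thm:relu}, one can also compute in polynomial time a rational saturated measurement operator $\Sl$, a rational number $\rho'>0$, and, given $\xi$, a rational vector $z'(\xi)$, such that the following hold.
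\begin{enumerate}[(i)]
\item $\Sl$ has $\kappa_L\geq1/81$ and upper frame bound at most $Cq$.
\item If $V(\xi,w)=1$, then there is $y$ in the unit ball with $y_1=\rho'f(\xi,w)$ and $\|\Sl(y)-z'(\xi)\|\leq4\rho'\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\phi_i)_{i=1}^m\subseteq\RR^n$, $\alpha$ and $B$ belong to the layer of Theorem \ref{thm:relu}. One can compute in polynomial time a list $G$ of vectors in $\{\pm1\}^n$, whose length is a power of $2$, such that the coordinates of a random $g\in G$ are uniform and $4$-wise independent \cite{ABI}. Thus $\EE_g\langle g,x\rangle^2=\|x\|^2$ and $\EE_g\langle g,x\rangle^4\leq3\|x\|^4$. After repeating $G$ and adding zero neurons, we may assume that $m=2|G|$ is a power of $4$. Put $\lambda=1/\sqrt m$. Choose positive rationals $\delta\leq\frac12$ and then $\rho$, of polynomial bit length, with
\[
\sqrt B(\sqrt{2\delta}+24\delta)\leq\lambda,\quad\rho\max_i|\alpha_i|\leq\lambda,\quad\rho R\sqrt n\leq\delta,\quad6\sqrt B\rho R^2\leq\varepsilon .
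\]
Our frame for $\RR^n\times\RR$ consists of three groups of $m$ vectors:
\begin{enumerate}[(S1)]
\item $(-\phi_i,\ \lambda+\rho\alpha_i)$ for $1\leq i\leq m$;
\item $m$ copies of $(0,\lambda)$;
\item $\lambda(\pm g/3,\ 1+\delta)$ for $g\in G$.
\end{enumerate}
We extend $\Sl$ to $\RR^{n+1}$ by the same formula. The squares of the last coordinates of the frame vectors sum to at most $9$, so $\Sl(x,s)$ is $3$-Lipschitz in $s\in\RR$. The upper frame bound is at most $(\sqrt B+4)^2\leq9B$.

Let $(x,s)$ and $(x',s')$ lie in the unit ball, and let $\Delta$ be the distance between their images. As $\Sl$ is odd, we may assume that $s\geq0$. From (S2) we get $|s-s'|\leq\Delta$, so
\[
\Delta':=\|\Sl(x,s)-\Sl(x',s)\|\leq4\Delta .
\]
For (i), it remains to show that $\Delta'\geq\|x-x'\|/20$.

Put $a=(1+\delta)s$, $t=\langle g,x\rangle/3$ and $t'=\langle g,x'\rangle/3$. The function $F(v)=\sigma_1(a+v)-\sigma_1(a-v)$ is non-decreasing and has slope at least $1$ where $\relu(a-1)<|v|<1$. Thus
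\[
|F(t)-F(t')|\geq|t-t'|\,\mathbf 1_{\{|t|,|t'|\leq1\}}-2\relu(a-1).
\]
The Cauchy--Schwarz inequality and the fourth moment bound give
\[
\EE_g(t-t')^2\mathbf 1_{\{|t|,|t'|\leq1\}}\geq\EE_g(t-t')^2(1-t^2-t'^2)\geq\tfrac13\EE_g(t-t')^2=\tfrac1{27}\|x-x'\|^2 .
\]
The group (S3) therefore yields
\[
\Delta'\geq\tfrac12\big(\EE_g|F(t)-F(t')|^2\big)^{1/2}\geq\frac{\|x-x'\|}{6\sqrt3}-\relu(a-1).
\]
Since $a-1\leq\delta$, this is enough if $a\leq1$ or $\|x-x'\|\geq24\delta$.

Otherwise $s>1/(1+\delta)$, so $\|x\|\leq\sqrt{2\delta}$ and $\|x'\|\leq\sqrt{2\delta}+24\delta$. By the choice of $\delta$ and $\rho$, no coefficient of $(x,s)$ or $(x',s)$ in (S1) is below $-\lambda$. The corresponding outputs are
\begin{equation}\label{eq:copy}
\lambda-\relu(\langle x,\phi_i\rangle-\alpha_i'),\qquad\alpha_i'=s\rho\alpha_i-(1-s)\lambda ,
\end{equation}
and likewise for $x'$. Since $\alpha_i'\leq s\rho\alpha_i$, an index that is active for the bias $\alpha$ at $v/(s\rho)$ is active for $\alpha'$ at $v$. Hence $C_{\alpha'}$ also has $A\geq4$, and Theorem \ref{thm:FH} gives $\Delta'\geq\|x-x'\|$. This proves (i).

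For (ii), let $x$ be the point from Theorem \ref{thm:relu}(ii). As $\rho R\sqrt n\leq\delta$, all outputs of (S2) and (S3) at $(\rho x,1)$ equal $\lambda$. As in \eqref{eq:copy}, those of (S1) are $\lambda-\rho\,\Ca(x)_i$. Let $z'(\xi)$ have the entries $\lambda-\rho z(\xi)_i$ on (S1), and $\lambda$ elsewhere. The point $y=(1-\rho^2R^2)(\rho x,1)$ lies in the unit ball and within $2\rho^2R^2$ of $(\rho x,1)$. Hence
\[
\|\Sl(y)-z'(\xi)\|\leq\rho\varepsilon+6\sqrt B\rho^2R^2\leq2\rho\varepsilon .
\]
We take $\rho'=(1-\rho^2R^2)\rho\geq\rho/2$.
\end{proof}

\begin{proof}[Proof of Theorem 1(ii) and (iii) for saturation]
The operators of Theorem \ref{thm:sat} have condition number at most $C_2\sqrt q$. Enlarge $\chi_0$ if necessary, and choose $q$ with $C_2\sqrt q\leq\chi\leq2C_2\sqrt q$. On the data $(z'(\xi),4\rho'\varepsilon)$, a decoder with loss $c_0\chi$ has error at most $324c_0\chi\rho'\varepsilon$. This is less than $\rho'/2$ for a small absolute $c_0$. So the first coordinate again reveals $f(\xi,w)$, and the proof ends as it did for ReLU layers.
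\end{proof}

Theorem 1 is a worst-case statement for fixed $\chi$, and the dimension of our examples grows very quickly with $\chi$. The recursion also relies on a unique witness, which is why randomized reductions appear in (ii). Our proof does not answer the following.

\begin{problem}
Does the lower bound for deterministic decoders follow from $\mathrm P\neq\mathrm{NP}$ alone? Does a loss of order $\chi$ remain necessary when $\chi$ grows like a small power of $n$?
\end{problem}

\end{document}
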